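# Diversified Ranking on Large Graphs: The Approximation Threshold for Sparse Queries at Every Damping Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tong, He, Wen, Konuru and Lin introduced a goodness measure for diversified top-$k$ lists under personalized PageRank. They approximated its maximum within $1-1/e\approx0.632$, in $O(m+nk)$ time given the PageRank vector. The measure is a vertex coverage function, so later results on Max $k$-Vertex Cover give a ratio of about $0.929$ in polynomial time. Two questions follow. Does PageRank allow a better ratio than general vertex coverage? If so, where is the limit?

We beat the vertex coverage ratio at every fixed damping factor $c\in(0,1)$. For queries supported on a bounded number of nodes, we give an explicit constant $\gamma_c$ and, for each fixed $\varepsilon>0$, a randomized $(1-\gamma_c-\varepsilon)$-approximation that runs in $O(m+n+k\log^2k)$ time. Under the Unique Games Conjecture, every ratio above $1-\gamma_c$ is NP-hard, even for single-node queries. At $c=0.85$ this threshold is about $0.953$. For arbitrary queries at $c=0.85$, we obtain about $0.934$ in the same time, given the PageRank vector, against a conditional limit of about $0.938$. The main tool is a sharp family of Gaussian rounding inequalities.

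**Keywords:** Diversity, personalized PageRank, approximation threshold, semidefinite rounding

## 1. INTRODUCTION

Suppose a user names one node of a large graph and asks for $k$ nodes that are relevant to it and not redundant with each other. How close to the best answer can an efficient algorithm come? Tong et al. [16] made this question precise through a goodness measure $f$. They proved that $f$ is monotone and submodular, so that their greedy algorithm DRAGON has ratio $1-1/e$.

That ratio is no longer the right baseline. The measure $f$ is the weight of the edges covered in an auxiliary graph (Lemma 1). Hence the Max $k$-Vertex Cover algorithm of Manurangsi [10], built on Raghavendra and Tan [13], applies to it. Austrin and Stanković [6] evaluated its ratio as about $0.929$. They also proved a numerically matching hardness bound for Max $k$-Vertex Cover under the Unique Games Conjecture (UGC).

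Going further raises two difficulties. The first concerns the *threshold*. An improvement must exploit the restarts of the PageRank walk. For a single-node query, the restarts make a fixed part of the measure easy to collect. This changes which instances are hardest, so the worst-case ratio of the rounding no longer decides the answer. We need its exact trade-off between additive and multiplicative loss.

The second concerns *scalability*. The algorithm of [10, 13] solves a large level of a semidefinite hierarchy, whereas we want to stay within DRAGON's time bound for all $k$.

Let $\ell(q)$ be the probability that two standard Gaussians with correlation $-q/(1-q)$ both fall below their $q$-quantile. Define

$$\gamma=\sup_{0<q\le 1/2}\frac{\ell(q)}{2q}\approx0.0709,\qquad \gamma_c=\max_{0\le q\le1/2}\frac{c^2\ell(q)}{1-c^2+2c^2q}\le c^2\gamma. \tag{1}$$

The baseline ratio is $1-\gamma$. For fixed $c\in(0,1)$ and $\varepsilon>0$, our contributions are:

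- *A sharp rounding inequality*, proved analytically, for the whole trade-off between additive and multiplicative loss (Theorem 1).
- *A randomized algorithm* with ratio $1-\gamma_c-\varepsilon$ for queries of bounded support, and ratio $1-\min\{c,(1+c)\gamma/2\}-\varepsilon$ for arbitrary queries. It takes $O(m+n+k\log^2k)$ time, with the PageRank vector given in the second case (Theorem 2).
- *Hardness under the UGC*, which matches the first ratio and is within $(1-c)\gamma/2$ of the second, up to $\varepsilon$ (Theorem 3).

Section 2 defines the problems. Section 3 analyzes the measure and the rounding loss, and Section 4 gives the algorithm and its optimality. Section 5 evaluates the constants, Section 6 discusses earlier work, and Section 7 concludes.

## 2. PROBLEM DEFINITIONS

**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $\mathbf A$ | row-normalized adjacency matrix |
| $n,m,k$ | numbers of nodes and edges; the budget |
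| $c,\mathbf p,\mathbf r$ | damping factor, query vector, PageRank vector |
| $\mathbf a(S)$ | $\sum_{i\in S}\mathbf a(i)$, for a vector $\mathbf a$ |
| $\phi,\Phi$ | standard normal density and distribution function |
| $\phi_\rho$ | density of two standard Gaussians with correlation $\rho$ |
| $\Gamma_\rho(x,y)$ | probability that they are below $\Phi^{-1}(x)$ and $\Phi^{-1}(y)$ respectively |
| $\sigma_x$ | $\sqrt{x(1-x)}$ |

As in [16], the graph is directed, weighted and irreducible, and it may have loops. The query $\mathbf p$ is a probability vector, and

$$\mathbf r=c\mathbf A^\top\mathbf r+(1-c)\mathbf p,\qquad \mathbf B=c\mathbf A^\top+(1-c)\mathbf p\mathbf 1^\top .$$

The goodness measure is

$$f(S)=2\mathbf r(S)-\sum_{i,j\in S}\mathbf B(i,j)\mathbf r(j), \tag{2}$$

and $\mathrm{OPT}=\max_{|S|=k}f(S)$. A query is *sparse* if it has at most $n_0$ nonzero entries, where $n_0$ is any fixed constant. The case $n_0=1$ is random walk with restart from one node.

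**PROBLEM 1. (Approximation Threshold.)**

**Given:** a damping factor $c$ and a class of queries, sparse or arbitrary.

**Find:** the supremum of the ratios $f(S)/\mathrm{OPT}$, with $|S|=k$, that randomized polynomial time can guarantee.

**PROBLEM 2. (Scalable Ranking.)**

**Given:** $\mathbf A,\mathbf p,c,k$.

**Find:** a $k$-set whose ratio is close to that threshold, in $O(m+nk)$ time.

Running times count real arithmetic operations. Drawing a uniform or Gaussian number, and evaluating $\Phi$ or an elementary function, have unit cost.

## 3. THE MEASURE AND ITS ROUNDING LOSS

We first isolate the part of $f$ that is hard to optimize. We then determine how much Gaussian rounding loses on it.

### 3.1 Structure of the Measure

A *cover function* has the form $F(S)=\sum_{i,j}w_{ij}\mathbb 1[i\in S\text{ or }j\in S]$ with $w_{ij}\ge0$. It is monotone and subadditive. We use two more facts.

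- **(C1)** A uniformly random $j$-subset of $S$ has expected value at least $(j/|S|)F(S)$. Indeed, each covered pair stays covered with probability at least $j/|S|$.
- **(C2)** Let $1/\varepsilon$ be an integer. Let $K(F,k)$ consist of the $\min\{n,k+k/\varepsilon\}$ nodes with largest $F(\{i\})$. This set contains a $k$-set of value at least $(1-\varepsilon)\max_{|S|=k}F(S)$ [10, Observation 6].

For a probability vector $\mathbf a$, draw $j\sim\mathbf a$ and then $i\sim\mathbf A(j,:)$. Let $g_{\mathbf a}(S)$ be the probability that $i\in S$ or $j\in S$. Put

$$g_1=g_{\mathbf r},\qquad g_2=g_{\mathbf A^\top\mathbf r},\qquad g_0(S)=\mathbf r(S)+\mathbf p(S)-\mathbf r(S)\mathbf p(S).$$

**LEMMA 1. Cover Form of the Measure.** *For every set $S$:*

*P1: $f$ is the cover function with weights $\mathbf B(i,j)\mathbf r(j)$, and $f=cg_1+(1-c)g_0$.*

*P2: $\mathbf r(S)\le f(S)$ and $cg_1(S)\le\frac{1+c}2f(S)$.*

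*P3: $f(S)\le1-c^2+c^2g_2(S)$, with equality if $S$ contains the support of $\mathbf p$.*

PROOF of P1. The columns of $\mathbf B$ sum to 1 and $\mathbf{Br}=\mathbf r$. So the weights form a distribution on pairs with both marginals equal to $\mathbf r$, and (2) is inclusion–exclusion. The two summands of $\mathbf B$ give the decomposition. □

PROOF of P2. Both $g_0(S)$ and $g_1(S)$ are at least $\mathbf r(S)$, which gives the first claim. Next, $cg_1(S)\le c\mathbf r(S)+c(\mathbf A^\top\mathbf r)(S)\le(1+c)\mathbf r(S)$. Therefore
$$f(S)\ge cg_1(S)+(1-c)\mathbf r(S)\ge\tfrac2{1+c}\,cg_1(S).\qquad\square$$

PROOF of P3. Since $g_{\mathbf a}$ is linear in $\mathbf a$, we have $f=c^2g_2+c(1-c)g_{\mathbf p}+(1-c)g_0$. Both $g_{\mathbf p}(S)$ and $g_0(S)$ are at most 1. Both equal 1 when $\mathbf p(S)=1$. □

### 3.2 The Loss Profile

In the notation of Table 1, $\ell(q)=\Gamma_{-q/(1-q)}(q,q)$. For $b\in[0,1]$ define

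$$\lambda(b)=\max_{0\le q\le1/2}\big(\ell(q)-2bq\big)\ \ge0 .$$

Since $\ell(q)\le q^2$, both $\gamma$ and $\gamma_c$ lie in $(0,1/4]$. By (1),

$$\lambda(\gamma)=0,\qquad c^2\lambda(\gamma_c)\le(1-c^2)\gamma_c. \tag{3}$$

We will show that rounding loses at most a fraction $b$ plus an additive $\lambda(b)$, for all $b$ at once. With $b=\gamma_c$, the constant $1-c^2$ in P3 pays for the additive part.

### 3.3 Proofs and Analysis

Suppose a relaxation gives two nodes marginals $x,y$ and correlation $\rho$. The rounding of [13] covers this pair with probability $x+y-\Gamma_\rho(x,y)$.

**THEOREM 1. Sharp Rounding Inequality.** *Let $x,y,b\in[0,1]$, $\rho\in[-1,1]$ and $z=xy+\rho\sigma_x\sigma_y$. Then*

$$x+y-\Gamma_\rho(x,y)\ \ge\ (1-b)\min\{x+y-z,\ x+y,\ 1\}-\lambda(b).$$

*For each $b$, equality holds at some point with $x=y\le1/2$ and $z=0$.*

We use standard Gaussian facts. With $s=\Phi^{-1}(x)$ and $t=\Phi^{-1}(y)$,

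$$\partial_\rho\Gamma=\phi_\rho(s,t),\qquad \partial_x\Gamma=\Phi\Big(\frac{t-\rho s}{\sqrt{1-\rho^2}}\Big),\qquad \partial_x^2\Gamma=-\frac{\rho\,\phi_\rho(s,t)}{\phi(s)^2}.$$

Also $\Gamma_0=xy$ and $\Gamma_{-1}=\max\{0,x+y-1\}$. The Hermite expansion and Cauchy–Schwarz give

$$|\Gamma_\rho(x,y)-xy|\le|\rho|\sigma_x\sigma_y. \tag{4}$$

The hazard rate $h(\tau)=\phi(\tau)/\Phi(-\tau)$ satisfies $h(\tau)>\tau$, $0<h'<1$ and $h''>0$ on $\mathbb R$ [14].

The next two lemmas treat the boundary $z=0$ and the case of extreme marginals.

**LEMMA 2. Symmetrization.** *Fix $\theta\in(0,1)$. On the curve $xy=\theta^2(1-x)(1-y)$ in $(0,1)^2$, the point $x=y=\theta/(1+\theta)$ both minimizes $x+y$ and maximizes $\Gamma_{-\theta}(x,y)$.*

PROOF. On the curve, $x+y<1$. By symmetry take $x\ge y$, and write $x/(1-x)=\theta e^{a}$ and $y/(1-y)=\theta e^{-a}$ with $a\ge0$. Then $dx/da=\sigma_x^2$ and $dy/da=-\sigma_y^2$. The first claim follows from $\sigma_x^2-\sigma_y^2=(x-y)(1-x-y)\ge0$.

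For the second claim it suffices to prove

$$I:=\log\frac{\partial_y\Gamma}{\partial_x\Gamma}\ \ge\ \log\frac{\sigma_x^2}{\sigma_y^2}=\log\frac xy-\log\frac{1-y}{1-x}. \tag{5}$$

Write $s=-u+d$ and $t=-u-d$, so that $u>0$ and $d\ge0$. Put $\kappa=\sqrt{(1-\theta)/(1+\theta)}$ and $w=u/\kappa$. Then $\partial_x\Gamma=\Phi(-w-\kappa d)$ and $\partial_y\Gamma=\Phi(-w+\kappa d)$, so

$$I=\int_{w-\kappa d}^{w+\kappa d}h(\tau)\,d\tau .$$

*Case $d\le w$.* For $|\tau|\le d$ we have $(w+\kappa\tau)-(u+\tau)=(1-\kappa)(w-\tau)\ge0$. Since $h$ increases and $\kappa\ge1-\theta$,

$$I=\kappa\int_{-d}^dh(w+\kappa\tau)\,d\tau\ge\kappa\int_{-d}^dh(u+\tau)\,d\tau=\kappa\log\frac xy\ge(1-\theta)\log\frac xy .$$

The equation of the curve and the convexity of $\sinh$ on $[0,\infty)$ give

$$\sinh\Big(\tfrac12\log\tfrac{1-y}{1-x}\Big)=\frac{x-y}{2\sqrt{(1-x)(1-y)}}=\theta\sinh\Big(\tfrac12\log\tfrac xy\Big)\ge\sinh\Big(\tfrac\theta2\log\tfrac xy\Big).$$

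Thus $\log\frac{1-y}{1-x}\ge\theta\log\frac xy$, and (5) follows.

*Case $d>w$.* Compare the intervals $[w-\kappa d,w+\kappa d]$ and $[d-u,d+u]$. The first is longer and starts further to the left. The function $h(\tau)-\tau$ is positive and decreasing, so its integral over the first is the larger one. The function $\tau$ has integral $2ud$ over both. Hence

$$I\ge\int_{d-u}^{d+u}h(\tau)\,d\tau=\log\frac{1-x}y .$$

This implies (5), because $x<1-y$. □

**LEMMA 3. Extreme Marginals.** *Let $0<y\le x$, $x+y\le1$, $\rho\in(-1,0)$ and $z=xy+\rho\sigma_x\sigma_y\ge0$. Suppose $|s|,|t|\ge1.3$. Then $L=\Gamma_\rho(x,y)-z$ and $v=x+y-z$ satisfy $L\le\min\{1/20,\ v/18\}$.*

PROOF. We have $t\le-1.3$, and $\Phi(-1.3)<0.1$. If also $s\le-1.3$, then $x,y<0.1$. So $L\le xy-z\le(x+y)/20-z\le v/20$ with $v<0.2$, which suffices.

Otherwise $1.3\le s\le|t|$ and $v\ge x+y-xy\ge x>0.9$. It is then enough to show $L\le1/20$. If $|t|\ge2$, then $L\le y\le\Phi(-2)<1/20$. So assume $|t|<2$, and put $\theta=-\rho$.

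If $\theta\ge3/4$, then

$$L\le\Gamma_{-\theta}(1-y,y)=\int_\theta^1\frac{e^{-t^2/(1+\tau)}}{2\pi\sqrt{1-\tau^2}}\,d\tau\le\frac{e^{-0.845}\arccos(3/4)}{2\pi}<\frac{0.43\cdot0.723}{6.28}<\frac1{20}.$$

Now let $\theta<3/4$. Since $1\le|t|/s\le2$, we have $2s|t|/(s^2+t^2)\ge4/5$. So for $0\le\tau\le\theta$,

$$\frac{\phi_{-\tau}(s,t)}{\phi(s)\phi(t)}=\frac1{\sqrt{1-\tau^2}}\exp\frac{\tau\big(2s|t|-\tau(s^2+t^2)\big)}{2(1-\tau^2)}\ge1 .$$

Integrating over $\tau$ gives $xy-\Gamma_{-\theta}(x,y)\ge\theta\phi(s)\phi(t)$.

The function $H(\tau)=h(\tau)+h(-\tau)$ is even and convex, so it is nondecreasing in $|\tau|$. It satisfies $H(s)=\phi(s)/\sigma_x^2$. From $\phi(1.3)=0.1713\ldots$ and $\Phi(-1.3)=0.0968\ldots$ we get

$$1.95<H(1.3)<2. \tag{6}$$

With $\omega=\sigma_x\sigma_y$, it follows that $\phi(s)\phi(t)\ge3.8\,\omega^2$. Therefore

$$L\le\theta(\omega-3.8\,\omega^2)\le\frac34\cdot\frac1{15.2}<\frac1{20}.\qquad\square$$

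PROOF of Theorem 1. If $z<\max\{0,x+y-1\}$, increase $\rho$ until equality holds. The right side of the claim does not change, and the left side does not increase. So we may work on the compact set

$$\Omega=\{(x,y,\rho):z\ge\max\{0,x+y-1\}\}.$$

On $\Omega$ the minimum in the theorem equals $v=x+y-z$. This is nonnegative because $z\le\sqrt{xy}$. With $L=\Gamma_\rho(x,y)-z$, the claim reads $D:=L-bv\le\lambda(b)$.

Take a maximizer of $D$ on $\Omega$. We may assume $D>0$, and hence $L>0$. By (4), $\rho<0$ and $x,y\in(0,1)$. Since $\Gamma_{-1}\le z$, also $\rho>-1$.

The map $(x,y)\mapsto(1-x,1-y)$ preserves $\Omega$ and $L$, and it replaces $v$ by $1-z$. When $x+y>1$, this decreases $v$. We may therefore assume $x+y\le1$, and by symmetry $y\le x$. Put $\theta=-\rho$.

Suppose that $z>0$. Then the maximizer is interior to $\Omega$. Write $D=\Gamma-(1-b)z-b(x+y)$. The condition $\partial_\rho D=0$ says that $\phi_\rho(s,t)=(1-b)\sigma_x\sigma_y$. Since $d^2\sigma_x/dx^2=-1/(4\sigma_x^3)$,

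$$0\ge\partial_x^2D=\frac{\theta\phi_\rho(s,t)}{\phi(s)^2}-\frac{(1-b)\theta\sigma_y}{4\sigma_x^3}=\theta\phi_\rho(s,t)\Big(\frac1{\phi(s)^2}-\frac1{4\sigma_x^4}\Big).$$

Thus $H(s)\ge2$, and in the same way $H(t)\ge2$. By (6), $|s|,|t|>1.3$. Lemma 3 and $D>0$ now give $b<1/18$ and

$$D\le\min\{1/20,v/18\}-bv\le0.9\,(1/18-b).$$

Compare this with the point $x=y=1/2$, $\rho=-1/\sqrt2$ of $\Omega$. There $\Gamma=1/8$, and

$$L_0=\frac{\sqrt2-1}8>0.0517,\qquad v_0=\frac{3+1/\sqrt2}4\in(0.9,\,0.927).$$

So $L_0>v_0/18$, and $L_0-bv_0>0.9\,(1/18-b)$. This contradicts maximality.

Hence $z=0$, and the maximizer lies on the curve of Lemma 2. With $q=\theta/(1+\theta)$, that lemma gives $D\le\ell(q)-2bq\le\lambda(b)$.

For equality, take $x=y=q$ and $\rho=-q/(1-q)$, where $q$ attains $\lambda(b)$. □

## 4. THE PROPOSED ALGORITHM

### 4.1 Challenges

Theorem 1 controls only expectations. We also need $|S|$ to be concentrated. For arbitrary queries we need $\mathbf r(S)$ and $\mathbf p(S)$ to be concentrated too, so that almost nothing is lost on $g_0$. Raghavendra and Tan obtain concentration by conditioning in a semidefinite hierarchy. To meet our time bound, we instead average a constant number of solutions of a basic relaxation. This gives the following subroutine.

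**LEMMA 4. The Subroutine MATCH.** *Fix $\delta\in(0,1/2)$. There is a randomized routine whose input consists of:*

- *a cover function $g$ on $N$ nodes with total weight 1, listed as $m_0$ weighted pairs;*
- *probability vectors $\nu_1,\nu_2,\nu_3$ on the nodes, with $\nu_1$ uniform.*

*It takes $O_\delta(m_0+N\log^2(N+1))$ time and $O_\delta(m_0+N)$ space. For each fixed set $T$ and each $b\in[0,1]$, its output $S$ satisfies*

$$|\nu_a(S)-\nu_a(T)|\le\delta\quad(a=1,2,3),\qquad g(S)\ge(1-b)g(T)-\lambda(b)-3\delta$$

*with probability at least some $p_\delta>0$ that depends only on $\delta$.*

The routine knows neither $T$ nor $b$. We construct it in Section 4.3.

### 4.2 The Ranking Algorithm

Algorithm 1 has one mode for sparse queries and one for arbitrary queries. To restrict a cover function $g$ to subsets of $K$, drop the pairs that miss $K$ and turn the pairs with one end in $K$ into loops. The remaining weight is $g(K)$.

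---

**Algorithm 1**

**Input:** $\mathbf A,\mathbf p,\mathbf r,c,k$, and $\varepsilon\le1/4$ with $1/\varepsilon$ an integer.
**Output:** a set of $k$ nodes.

1. *Sparse mode.* If $k<n_0/\varepsilon$, return the best $k$-subset of $K(f,k)$. Otherwise set $Q=\operatorname{supp}\mathbf p$, $F=g_2$ and $g=g_2$.
2. *General mode.* Set $Q=\emptyset$, $F=f$ and $g=g_1$.
3. Set $\bar k=k-|Q|$, $K=K(F,\bar k)$ and $\delta=\varepsilon^2$.
4. Let $\nu_2,\nu_3$ be $\mathbf r,\mathbf p$ restricted to $K$ and normalized. Use the uniform vector if a restriction is zero.
5. Repeat $\lceil10/p_\delta\rceil$ times:
   - Run MATCH on $K$ with $g/g(K)$ to obtain $S$.
   - If $|S|>\bar k$, keep a uniformly random $\bar k$-subset of $S$.
   - Add $Q$, and then add arbitrary nodes until there are $k$.
6. Return the candidate with largest $f$.

---

### 4.3 Proofs and Analysis

**THEOREM 2. Approximation and Complexity.** *Fix $c\in(0,1)$, $n_0$ and $\varepsilon>0$. With its accuracy parameter set to a small enough constant, Algorithm 1 returns, with probability at least $0.99$, a $k$-set $S$ such that:*

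*P1: $f(S)\ge(1-\gamma_c-\varepsilon)\,\mathrm{OPT}$ in sparse mode, if $\mathbf p$ has at most $n_0$ nonzero entries.*

*P2: $f(S)\ge\big(1-\min\{c,\frac{1+c}2\gamma\}-\varepsilon\big)\,\mathrm{OPT}$ in general mode, for every $\mathbf p$.*

*Given $\mathbf r$, it takes $O(m+n+k\log^2k)$ time and $O(m+n)$ space. P1 is achieved within the same bounds when $\mathbf r$ is not given.*

**THEOREM 3. Hardness.** *Assume the UGC, and fix $c\in(0,1)$ and $\varepsilon>0$. On connected undirected weighted graphs, with loops allowed, it is NP-hard to approximate $\mathrm{OPT}$ within:*

*P1: $1-\gamma_c+\varepsilon$, for single-node queries.*

*P2: $1-\beta_c+\varepsilon$, for the uniform query, where*

$$\beta_c=\sup_{0<q\le1/2}\frac{c\,\ell(q)}{2q-(1-c)q^2}\ \ge c\gamma .$$

We derive Theorem 2 from Lemma 4, then prove Lemma 4, and finally prove Theorem 3. For both theorems it suffices to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$.

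**Approximation.**

PROOF of Theorem 2. If step 1 returns a set, (C2) gives ratio $1-\varepsilon$. Otherwise let $T\subseteq K$ be the $\bar k$-set that (C2) provides for $F$.

Suppose a call to MATCH succeeds for $T$. Since $|K|\le2\bar k/\varepsilon$, we have $|S|\le\bar k+\delta|K|\le(1+2\varepsilon)\bar k$. By (C1) and Markov's inequality, with probability at least $1/2$ the trimming loses at most a $4\varepsilon$ fraction of $F(S)$. Both events occur in some repetition with probability at least $1-e^{-5}>0.99$. Consider that repetition, and let $S$ be the set before trimming.

*P1.* Let $S^*$ be optimal for $f$. Since $\bar k\ge(1-\varepsilon)k$, facts (C1) and (C2) give $g_2(T)\ge g_2(S^*)-2\varepsilon$. Apply Lemma 4 with $b=\gamma_c$. Multiplying its conclusion by $g_2(K)\le1$ gives

$$g_2(S)\ge(1-\gamma_c)g_2(T)-\lambda(\gamma_c)-3\delta .$$

The final candidate contains $Q$. By Lemma 1 (P3) and (3), its goodness is at least

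$$\begin{aligned}
&1-c^2+c^2(1-\gamma_c)g_2(S^*)-c^2\lambda(\gamma_c)-O(\varepsilon)\\
&\qquad\ge(1-\gamma_c)\big(1-c^2+c^2g_2(S^*)\big)-O(\varepsilon)\\
&\qquad\ge(1-\gamma_c)\,\mathrm{OPT}-O(\varepsilon).
\end{aligned}$$

Finally, $\mathrm{OPT}\ge\max_i\mathbf r(i)\ge(1-c)/n_0$. So the additive error is also an $O(\varepsilon)$ relative error.

*P2.* Subadditivity gives $f(K)\le(2/\varepsilon)\mathrm{OPT}$, so $\delta f(K)\le2\varepsilon\,\mathrm{OPT}$. We also have $cg_1(K)\le f(K)$ and $(1-c)\mathbf p(K)\le\mathbf r(K)\le f(K)$. Lemma 4 with $b=\gamma$ therefore gives

$$cg_1(S)\ge(1-\gamma)cg_1(T)-6\varepsilon\,\mathrm{OPT},$$

$$|\mathbf r(S)-\mathbf r(T)|\le2\varepsilon\,\mathrm{OPT},\qquad(1-c)|\mathbf p(S)-\mathbf p(T)|\le2\varepsilon\,\mathrm{OPT}. \tag{7}$$

By (7), $(1-c)|g_0(S)-g_0(T)|\le4\varepsilon\,\mathrm{OPT}$. Lemma 1 (P1, P2) then yields

$$f(S)\ge f(T)-\gamma cg_1(T)-10\varepsilon\,\mathrm{OPT}\ge\Big(1-\frac{1+c}2\gamma\Big)f(T)-10\varepsilon\,\mathrm{OPT}.$$

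For the other bound, (2) implies

$$f(S)\ge(2-c)\mathbf r(S)-(1-c)\mathbf r(S)\mathbf p(S),\qquad f(T)\le2\mathbf r(T)-(1-c)\mathbf r(T)\mathbf p(T).$$

With (7) and $\mathbf r(T)\le f(T)$, these give $f(S)\ge(1-c)f(T)-O(\varepsilon)\mathrm{OPT}$. Since $f(T)\ge(1-\varepsilon)\mathrm{OPT}$, P2 follows.

*Time and space.* Computing all singleton values, selecting $K$, and evaluating $f$ on one set each take $O(m+n)$ time, by Lemma 1 (P1). Step 1 examines a constant number of sets. The functions $g_1$ and $g_2$ have $O(m)$ weighted pairs, and $|K|=O(k)$. Lemma 4 now gives the stated bounds.

If $\mathbf r$ is not given, a constant number of power iterations gives a probability vector $\tilde{\mathbf r}$ with $\|\tilde{\mathbf r}-\mathbf r\|_1\le\varepsilon$. Use it in step 4 and in the pair weights that define $f$ and $g_2$. The resulting cover functions are within $\varepsilon$ of the true ones on every set. This adds only $O(\varepsilon)$ to the error in P1. □

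**Construction of the subroutine.**

Sample a multiset $E$ of $O(N/\delta^2)$ independent pairs from the weights of $g$. Let $\hat g(S)$ be the fraction of them covered by $S$. By Hoeffding's inequality and a union bound, with probability at least $1/2$,

$$|\hat g(S)-g(S)|\le\delta\quad\text{for all }S. \tag{8}$$

Let $\nu_0$ be the distribution of a random endpoint of a random pair in $E$. Put $\pi_i=\frac14\sum_{a=0}^3\nu_a(i)>0$ for $1\le i\le N$, and $\pi_0=1$. Encode $T$ by the unit vector $\xi\in\mathbb R^N$ with $\xi_i=\sqrt{\pi_i}$ for $i\in T$ and $\xi_i=-\sqrt{\pi_i}$ otherwise.

A *vector solution* is a family of unit vectors $v_0,\dots,v_N$. Let $Y$ be the matrix with rows $\sqrt{\pi_i}v_i^\top$, and let $U$ be $Y$ without row 0. Then $\|U\|_F=1$, and $YY^\top$ has trace 2.

For any $X\succeq0$, put $G_{ij}=X_{ij}/\sqrt{\pi_i\pi_j}$ and define the concave function

$$\operatorname{val}(X)=\frac1{|E|}\sum_{(i,j)\in E}\min\Big\{\frac{3+G_{0i}+G_{0j}-G_{ij}}4,\ 1+\frac{G_{0i}+G_{0j}}2,\ 1\Big\}.$$

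The *value* of a vector solution is $\operatorname{val}(YY^\top)$. Below, $\eta\le1/2$ is a small parameter with $1/\eta$ an integer, and an unsubscripted $O(\cdot)$ hides an absolute constant.

**LEMMA 5. Solving One Relaxation.** *Let $P$ be the orthogonal projector onto a subspace $\mathcal V\subseteq\mathbb R^N$, given by an orthonormal basis. Let $a\in\mathcal V$ with $|a|\le1$. In $O_{\eta,\delta,\dim\mathcal V}(N\log^2(N+1))$ time and linear space, one can compute a vector solution of dimension $d=O(\eta^{-6})$ with the following property. If $|P\xi-a|\le\eta^2$, then with probability at least $1/2$ its value is at least $\hat g(T)-O(\eta)$ and $\|PU-av_0^\top\|_F=O(\eta)$.*

PROOF. Let $C=[-a,\ P]$, so that $CY=PU-av_0^\top$ and $\|C\|_{\rm op}^2\le2$. Define

$$\Psi(X)=\operatorname{val}(X)-\eta^{-2}\Big(\langle C^\top C,X\rangle+\sum_{i=0}^N|X_{ii}-\pi_i|\Big).$$

Let $X^*$ be the outer product of the vector $(1,\xi)$ with itself. It has trace 2, and $\Psi(X^*)\ge\hat g(T)-\eta^2$.

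Choosing one term in each minimum, and one sign for each absolute value, expresses $\Psi$ as a minimum of affine functions $\psi(X)=\text{const}+\langle M_\psi,X\rangle$ with $M_\psi$ symmetric. For $X\succeq0$ we have $|G_{ij}|\le(G_{ii}+G_{jj})/2$ and

$$\frac1{|E|}\sum_{(i,j)\in E}\frac{G_{ii}+G_{jj}}2=\sum_{i\ge1}\frac{\nu_0(i)}{\pi_i}X_{ii}\le4\operatorname{tr}X. \tag{9}$$

Applying this to rank-one $X$ shows that the linear parts coming from $\operatorname{val}$ have operator norm $O(1)$. Hence $\|M_\psi\|_{\rm op}\le W$ for some $W=O(\eta^{-2})$ with $W\ge1$.

We use the regret bound for matrix multiplicative weights [3]. Let $\Lambda=\ln(N+1)$ and $\tau\ge\Lambda$. For any symmetric $M_1,\dots,M_\tau$ of norm at most $W$, put

$$\Sigma_t=\frac{\sqrt{\Lambda/\tau}}W\sum_{j<t}M_j,\qquad X_t=\frac{2e^{\Sigma_t}}{\operatorname{tr}e^{\Sigma_t}} .$$

Then $\frac1\tau\sum_t\langle M_t,X^*-X_t\rangle\le4W\sqrt{\Lambda/\tau}$. Take $\tau=O_\eta(\Lambda)$ large enough that this is at most $\eta/4$.

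We never form $X_t$. Since $\|\Sigma_t\|_{\rm op}=O_\eta(\Lambda)$, a Taylor polynomial $Z$ in $\Sigma_t$, of degree $O_\eta(\Lambda)$, approximates each eigenvalue of $e^{\Sigma_t/2}$ to relative error $d^{-1/2}$. Draw a fresh standard Gaussian matrix $\Xi\in\mathbb R^{(N+1)\times d}$ and compute

$$Y_t=\sqrt2\,Z\Xi/\|Z\Xi\|_F .$$

Let $\psi_t$ attain the minimum defining $\Psi(Y_tY_t^\top)$, and set $M_t=M_{\psi_t}$.

Let $\Delta_t=\max_\psi|\psi(Y_tY_t^\top)-\psi(X_t)|$. We claim that $\mathbb E\Delta_t=O(W/\sqrt d)$, conditionally on the earlier iterations. Put $\bar X=2Z^2/\operatorname{tr}Z^2$ and $\tilde X=2Z\Xi\Xi^\top Z/(d\operatorname{tr}Z^2)$. There are three errors.

- $\bar X$ is within $O(d^{-1/2})$ of $X_t$ in trace norm.
- For any vectors $e,e'$, a variance computation gives
$$\mathbb E|e^\top(\tilde X-\bar X)e'|\le(e^\top\bar Xe+e'^\top\bar Xe')/\sqrt{2d}.$$
Apply this to the entries occurring in $\operatorname{val}$, to the diagonal entries, and to the rows of $C$. Summing the absolute errors and using (9) gives $\mathbb E\max_\psi|\psi(\tilde X)-\psi(\bar X)|=O(W/\sqrt d)$.
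- $Y_tY_t^\top=2\tilde X/\operatorname{tr}\tilde X$ differs from $\tilde X$ by $|\operatorname{tr}\tilde X-2|$ in trace norm. This has expectation $O(d^{-1/2})$.

This proves the claim. For a suitable $d=O(\eta^{-6})$, Markov's inequality makes the average of the $\Delta_t$ at most $\eta/4$ with probability at least $1/2$. In that event, since $\psi_t(X^*)\ge\Psi(X^*)$,

$$\max_t\Psi(Y_tY_t^\top)\ge\frac1\tau\sum_t\psi_t(X_t)-\frac\eta4\ge\Psi(X^*)-\frac\eta2\ge\hat g(T)-\eta .$$

Take the best $Y_t$, and write $X=Y_tY_t^\top$. Since $\operatorname{val}\le1$, the bracket in $\Psi(X)$ is at most $2\eta^2$. Rescale row $i$ to length $\sqrt{\pi_i}$, choosing any direction for a zero row. The squared Frobenius norm of this change is

$$\sum_i(\sqrt{X_{ii}}-\sqrt{\pi_i})^2\le\sum_i|X_{ii}-\pi_i|\le2\eta^2 .$$

So $X$ changes by $O(\eta)$ in trace norm, and both $\operatorname{val}$ and $\|CY_t\|_F$ change by $O(\eta)$. The result is the required vector solution.

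Each $\Sigma_t$ is a multiple of $C^\top C$ plus a matrix supported on $O(N+|E|)$ fixed positions. So it can be stored, updated and applied to a vector at linear cost. Finding $\psi_t$ also has linear cost. There are $O_\eta(\Lambda)$ iterations, each with $O_\eta(\Lambda)$ matrix–vector products. □

PROOF of Lemma 4. Condition on (8), and let $J=\eta^{-2}$.

*Step 1: a sequence of solutions.* For $j=1,2,3$, let $e_j\in\mathbb R^N$ have entries $\nu_j(i)/\sqrt{\pi_i}$. Then $|e_j|\le2$. Let $\mathcal V_1$ be the span of these vectors, and let $P_t$ denote the projector onto $\mathcal V_t$. For $t=1,\dots,J^2$:

- draw $a_t$ uniformly from the unit ball of $\mathcal V_t$;
- apply Lemma 5 to $(P_t,a_t)$, obtaining a solution $(v_{0,t},U_t)$;
- let $\mathcal V_{t+1}$ be the sum of $\mathcal V_t$ and the column space of $U_t$.

All these spaces have dimension at most $d_*=3+J^2d$. Whatever happened earlier, $|a_t-P_t\xi|\le\eta^2$ holds with probability at least $(\eta^2/2)^{d_*}$. So the probability that all guesses and all calls succeed is at least a positive function of $\eta$ alone. Condition on this event.

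*Step 2: averaging.* Split the rounds into $J$ blocks of $J$ consecutive rounds. The sequence $|P_t\xi|^2$ is nondecreasing and at most 1. So within some block it grows by at most $1/J=\eta^2$. The routine picks a block at random, and with probability at least $1/J$ it picks such a block. Condition on this too.

Let $t_0$ be the first round of the block, and put $a=P_{t_0}\xi$. By Pythagoras, $|P_t\xi-a|\le\eta$ throughout the block. Therefore, for $t$ in the block,

$$\|U_t-av_{0,t}^\top-R_t\|_F=O(\eta),\qquad\text{where }R_t=(I-P_t)U_t .$$

The columns of $R_t$ lie in $\mathcal V_{t+1}\cap\mathcal V_t^\perp$. These spaces are mutually orthogonal, and $\|R_t\|_{\rm op}\le1$. So the matrix obtained by placing the $R_t/\sqrt J$ side by side has operator norm at most $1/\sqrt J=\eta$.

For each index $i\ge0$, concatenate its $J$ vectors from the block and divide by $\sqrt J$. This gives a vector solution $(v_0,U)$ whose Gram matrix is the average of the $J$ Gram matrices. By concavity its value is at least $\hat g(T)-O(\eta)$. By the preceding estimates,

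$$\|U-av_0^\top\|_{\rm op}=O(\eta). \tag{10}$$

*Step 3: rounding.* We use the rule of [13]. Put

$$x_i=\frac{1+\langle v_0,v_i\rangle}2,\qquad w_i=v_i-\langle v_0,v_i\rangle v_0,$$

so that $|w_i|=2\sigma_{x_i}$. Draw a standard Gaussian vector $\zeta$. Put $i$ in $S$ when $\Phi(\langle\zeta,w_i\rangle/|w_i|)\le x_i$. If $w_i=0$, put $i$ in $S$ when $x_i=1$.

Let $\rho_{ij}$ be the cosine of the angle between $w_i$ and $w_j$, or 0 if either vector vanishes. The pair $(i,j)$ is covered with probability $x_i+x_j-\Gamma_{\rho_{ij}}(x_i,x_j)$. Moreover,

$$x_ix_j+\rho_{ij}\sigma_{x_i}\sigma_{x_j}=\tfrac14(1+G_{0i}+G_{0j}+G_{ij}).$$

So the minimum in Theorem 1 is exactly the corresponding term of $\operatorname{val}$. Averaging over $E$ gives

$$\mathbb E\hat g(S)\ge(1-b)\hat g(T)-\lambda(b)-O(\eta). \tag{11}$$

*Step 4: concentration.* Let $\nu$ be one of $\nu_1,\nu_2,\nu_3$, and let $e$ be its vector from Step 1. Since $e\in\mathcal V_{t_0}$, we have $\langle e,a\rangle=\langle e,\xi\rangle=2\nu(T)-1$. Also $\langle e,Uv_0\rangle=2\,\mathbb E\nu(S)-1$. By (10), $|\mathbb E\nu(S)-\nu(T)|=O(\eta)$.

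The matrix $U_\perp=U(I-v_0v_0^\top)$ has rows $\sqrt{\pi_i}w_i^\top$. Its Frobenius norm is at most 1, and by (10) its operator norm is $O(\eta)$. Using (4), Cauchy–Schwarz and $\nu(i)\le4\pi_i$,

$$\operatorname{Var}\nu(S)\le\frac14\sum_{i,j}\nu(i)\nu(j)|\langle w_i,w_j\rangle|\le\|U_\perp U_\perp^\top\|_F=O(\eta).$$

By Chebyshev's inequality, the three conditions on $\nu_1,\nu_2,\nu_3$ fail with total probability $O(\eta/\delta^2)$.

Since $0\le\hat g\le1$, the event $\hat g(S)\ge\mathbb E\hat g(S)-\delta/2$ has probability at least $\delta/3$. Take $\eta$ to be at most a small absolute constant times $\delta^3$. Then this event and the three conditions hold together with probability at least $\delta/6$, and the $O(\eta)$ term in (11) is at most $\delta/2$. Applying (8) to $S$ and to $T$ gives the bound on $g(S)$.

Sampling takes $O_\delta(m_0+N)$ time by the alias method. The remaining work is $J^2$ calls to Lemma 5 and $O_\delta(N)$ further operations. □

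**Optimality.**

PROOF of Theorem 3. Fix a rational $q\in(0,1/2)$ and put $\rho=-q/(1-q)$. We use the reduction of Austrin and Stanković [6, Theorem 3.1]. It produces a symmetric distribution $\mu$ on pairs of nodes, with marginal $w$. Under the UGC, it is NP-hard to distinguish the following cases.

- *Yes:* some set $T$ with $w(T)=q$ covers $\mu$-weight at least $2q-\varepsilon$.
- *No:* every set $R$ has $\mu(R\times R)\ge\Gamma_\rho(w(R),w(R))-\varepsilon$.

Its node weights have the form $q^j(1-q)^{L-j}/n_1$, with $L$ constant and $n_1$ at most the number of nodes [6, Eq. (2)]. So there is a polynomially bounded $N\ge1/\varepsilon$ such that $qN$ and all $Nw(i)$ are integers.

*Equal node weights.* Replace node $i$ by $Nw(i)$ copies. Replace a pair of distinct nodes by independent uniform copies of its ends, and replace a loop by a loop at a uniform copy. This gives a symmetric distribution $\mu^*$ with uniform marginals on a set $V$ of $N$ nodes. Let $g^*$ be its cover function. In the Yes case, some $qN$-set has $g^*\ge2q-\varepsilon$.

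In the No case, take any $S\subseteq V$ of size $qN$. Form a random set $R$ by including each original node independently, with probability equal to the fraction of its copies in $S$. Then $\mathbb Ew(R)=q$ and $\mathbb E\mu(R\times R)=\mu^*(S\times S)$.

The function $x\mapsto\Gamma_\rho(x,x)$ is convex, because its derivative $2\Phi\big(\Phi^{-1}(x)\sqrt{(1-\rho)/(1+\rho)}\big)$ increases. Jensen's inequality gives $\mu^*(S\times S)\ge\ell(q)-\varepsilon$. Hence

$$g^*(S)\le2q-\ell(q)+\varepsilon .$$

One additional node raises $g^*$ by at most $2/N\le2\varepsilon$.

*P1.* Give $V$ the symmetric adjacency matrix $N\mu^*$, whose rows sum to 1. Add a node $o$, joined to every node of $V$ by an edge of weight $\varepsilon$. Let $o$ be the query node, and let $k=qN+1$.

The map $\mathbf A^\top$ preserves the property of being constant on $V$. So $\mathbf r$ and $\mathbf A^\top\mathbf r$ are constant on $V$. Each step of the walk enters $o$ with probability at most $\varepsilon$. Thus the random pair defining $g_2$ lies in $V\times V$ with probability at least $1-2\varepsilon$, and its conditional law is $\mu^*$. It follows that $|g_2(S)-g^*(S\cap V)|\le2\varepsilon$ for every $S$.

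Apply Lemma 1 (P3), adding $o$ to the good set in the Yes case:

$$\text{Yes: }\ \mathrm{OPT}\ge1-c^2+2c^2q-O(\varepsilon),$$
$$\text{No: }\ \mathrm{OPT}\le1-c^2+2c^2q-c^2\ell(q)+O(\varepsilon).$$

Since $\ell$ is continuous, a suitable rational $q$ and a small $\varepsilon$ make the quotient arbitrarily close to $1-\gamma_c$.

*P2.* On $V$, take $\mathbf A=(1-\varepsilon)N\mu^*+(\varepsilon/N)\mathbf 1\mathbf 1^\top$, the uniform query, and $k=qN$. Then $\mathbf r$ is uniform. By Lemma 1 (P1), for every $k$-set $S$ the value $f(S)$ is within $\varepsilon$ of $cg^*(S)+(1-c)(2q-q^2)$. Therefore

$$\text{Yes: }\ \mathrm{OPT}\ge2q-(1-c)q^2-2\varepsilon,$$
$$\text{No: }\ \mathrm{OPT}\le2q-(1-c)q^2-c\ell(q)+2\varepsilon .$$

Choose $q$ close to the supremum defining $\beta_c$, and then take $\varepsilon$ small. □

### 4.4 Discussion - Comparisons

**Table 2: Guarantees for fixed $c$ and $\varepsilon$, given $\mathbf r$.** The $\varepsilon$ losses are omitted.

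| Method | Queries | Ratio | Time |
|---|---|---|---|
| DRAGON [16] | all | $1-1/e$ | $O(m+nk)$ |
| Pipage rounding [1], via Lemma 1 | all | $3/4$ | polynomial |
| Kernel and hierarchy [6, 10, 13], via Lemma 1 | all | $1-\gamma$ | $O(m+n)+k^{\mathrm{poly}(1/\varepsilon)}$ |
| Algorithm 1 | all | $1-\min\{c,\frac{1+c}2\gamma\}$ | $O(m+n+k\log^2k)$ |
| Algorithm 1 | sparse | $1-\gamma_c$ | $O(m+n+k\log^2k)$ |

Our time bound is $O(m+nk)$ for every $k\le n$. Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the last row solves Problems 1 and 2 for sparse queries. Under the same assumptions, arbitrary queries are strictly harder at every $c$, because $\beta_c\ge c\gamma>c^2\gamma\ge\gamma_c$. We do not determine their exact threshold.

DRAGON keeps several advantages. It is deterministic, its constants are small, and its guarantee holds for every prefix of its list. Our guarantee is for the whole $k$-set, and our hidden constant is exponential in a polynomial of $1/\varepsilon$.

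## 5. NUMERICAL EVALUATIONS

Table 3 gives approximate values of the one-variable formulas above. No proof depends on these decimals, and we report no experiments on graphs.

**Table 3: Approximation ratios at three damping factors.**

| $c$ | Previous best | All queries: algorithm | All queries: UGC limit | Sparse queries: algorithm and UGC limit |
|---|---|---|---|---|
| 0.50 | 0.929 | 0.947 | 0.961 | 0.985 |
| 0.85 | 0.929 | 0.934 | 0.938 | 0.953 |
| 0.95 | 0.929 | 0.931 | 0.932 | 0.938 |

## 6. RELATED WORK

Four lines of work bear on this paper.

**Diversified Ranking.** Absorbing random walks [17] and reinforced random walks [11] were early approaches to diversity on graphs. The measure (2) and its greedy guarantee are due to Tong et al. [16]. GenDeR [9] treats more general relevance and similarity scores, again with ratio $1-1/e$.

**Max $k$-Vertex Cover.** Ageev and Sviridenko [1] obtained ratio $3/4$. Our rounding rule, and the use of low average correlation to control cardinality, come from Raghavendra and Tan [13]. The reduction to $O(k/\varepsilon)$ nodes is Manurangsi's [10]. Theorem 3 embeds the hard instances of Austrin and Stanković [6] into PageRank instances. A recent preprint [12] announces a proof of the UGC. We do not rely on it, but it would remove the assumption from Theorem 3.

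**Analysis of Gaussian Rounding.** Symmetric boundary configurations were singled out by Austrin [4] for Max 2-Sat. Brakensiek, Huang and Zwick [7] proved with computer assistance that they are the hardest ones for that problem. A computer-assisted analysis for Max Bisection appears in [5]. The case $b=\gamma$ of Theorem 1 confirms analytically that the algorithmic and hardness constants of Max $k$-Vertex Cover agree, as [6] found numerically. The threshold $1-\gamma_c$ needs the inequality for the smaller values $b=\gamma_c$.

**Fast Semidefinite Programming.** Lemma 5 adapts the multiplicative weights and sketching methods of Arora and Kale [3] and Steurer [15]. Guessing a projection of the optimum and imposing it in a basic relaxation follows Anderson, Hopkins, Rajaraman and Steurer [2], who use an eigenspace of the input graph. Our subspaces grow from earlier solutions. They are controlled by an energy increment argument of the kind used by Frieze and Kannan [8].

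## 7. CONCLUSION

At every damping factor $c\in(0,1)$, the goodness measure of Tong et al. admits a better ratio than the Max $k$-Vertex Cover constant $1-\gamma$. Given the PageRank vector, a randomized algorithm achieves this within DRAGON's asymptotic time bound (Theorem 2). For sparse queries, its ratio approaches $1-\gamma_c$, which is optimal under the UGC (Theorem 3). For arbitrary queries, our bounds differ by at most $(1-c)\gamma/2$, and closing that gap remains open.
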